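# FITTING SMOOTH AUTONOMOUS DYNAMICS IN DIMENSION THREE AND ABOVE: INTEGRATION-FREE TO SPLINE ORDER, NP-HARD BEYOND IT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how accurately an autonomous differential equation can be fitted to sampled trajectories in polynomial time, and whether a numerical solver helps. The data come from an unknown field with $m$ bounded derivatives and are sampled at step $\Delta$ with noise bounded by $\sigma$. A spline then recovers each trajectory to accuracy of order $\rho=\sigma+\Delta^{m+1}$. An integration-free linear program returns a field of bounded $C^m$ norm whose unit-time rollouts reproduce the data within $O(\rho)$. Our main result is that, for $m\ge2$ and every fixed dimension $d\ge3$, reaching error $\rho^{1+\eta}$ is NP-hard for every $\eta>0$, although an exact fit exists. This holds even for noiseless data, and even if the fitted norm may grow like a small power of $1/\rho$. The hard instances use many trajectories when $d=3$, and one suffices when $d\ge4$. Thus, unless P = NP, no efficient solver-based method improves on the worst-case order of integration-free fitting. For the same $m$ and $d$ we also prove hardness of forecasting from many noiseless trajectories, for arbitrary model classes, assuming NP ≠ RP.

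## 1 INTRODUCTION

Learning an autonomous system

$$\dot x(t)=f(x(t)),\qquad x(t)\in\mathbb R^d, \tag{1}$$

means finding one regular field whose solutions pass through the observed states. Neural ODEs pursue this goal directly by placing a solver inside the training loop (Chen et al., 2018). Neural Autonomous Differential Equations (NADE) instead fit splines and regress their derivatives on the states (Anonymous, 2027). That paper reports lower errors than solver-based training under equal time budgets, and proves consistency in a parametric model.

Consistency does not settle the comparison. The solver-based objective has a global minimum of zero on clean data, whereas a spline introduces an error that the regression inherits. One might therefore expect a good enough optimizer to make the solver worthwhile. Ordinary regression supports this expectation: in fixed dimension, an exact interpolant whose $C^m$ norm is within a constant factor of the least possible can be computed in nearly linear time (Fefferman & Klartag, 2009).

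We show that the corresponding statement for dynamics is false unless P = NP, and we find the exact order of accuracy at which it breaks down.

### 1.1 Our approach and contributions

Evaluating a candidate field on a spline, in place of the true trajectory, neglects one leading term: the Jacobian of the field times the error of the spline. Both factors are unknown, and their product has size $\rho$. Dropping it leaves a convex problem. We show that the dropped term can encode an NP-hard system of quadratic equations.

Two nearby trajectories, sampled half a step out of phase, can have a separation of order $\rho$ that their samples conceal. Autonomy still forces the same Jacobian to transport this separation. We use such pairs as wires, and unobserved entries of the Jacobian as gates.

Our contributions are:

1. NP-hardness of fitting to error $\rho^{1+\eta}$ under a norm constraint, for $m\ge2$ and $d\ge3$, and from a single trajectory when $d\ge4$ (Theorem 4.2).
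2. a matching $O(\rho)$ guarantee for an integration-free linear program (Theorem 4.1).
3. hardness of near-optimal forecasting from many noiseless trajectories, for $m\ge2$ and $d\ge3$, with no restriction on the model class (Theorem 4.3).
4. for noiseless data and $d\ge2$, the exact order, $\Delta^m$, at which consistency of boundedly many steps at a time implies a global fit (Proposition 4.4).

Section 2 reviews earlier work. Section 3 defines the problem and the algorithm. Section 4 states the results, Section 5 builds the hard instances, and Section 6 discusses limitations. Proofs are in Appendix A.

## 2 Background and Related Work

**Derivative and integral matching.** Regression on spline derivatives goes back to Varah (1982). Li et al. (2024) use Fourier derivatives. Matching the integrated equation is also established (Dattner & Klaassen, 2015; Schaeffer & McCalla, 2017). Our algorithm is a version of integral matching, and its analysis is elementary. The new point is that its order cannot be improved efficiently.

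**Whitney's extension problem.** Fefferman (2005) showed that approximate $C^m$ interpolation of function values can be decided, up to constants, on subsets of bounded size. Fefferman & Klartag (2009) made this algorithmic. We study the analogous problem for values of the flow. Liu et al. (2026) study exact interpolation of finite data by autonomous flows. Our question is the cost of finding an interpolant of controlled norm.

**Statistical limits.** Schötz (2024) and Schötz & Siebel (2024) bound the error of estimating $f$. The latter hide a perturbation between sampling times by a change of coordinates, and Lemma A.1 is a localized form of their idea. Shumaylov et al. (2025) ask when trajectories determine $f$. Such information-theoretic results place no limit on fitting, since the true field always fits.

**Wider related work.** Cubitt et al. (2012) proved that extracting a linear Markovian generator from data is NP-hard when the dimension is part of the input. Blum & Rivest (1992) proved hardness of training a prescribed network architecture. Here the dimension is fixed, the sampling step tends to zero, and every sufficiently regular field is allowed. Computing polynomials by products of small matrices is a classical device (Ben-Or & Cleve, 1992).

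## 3 Integration-Free Fitting of Time-Invariant Dynamics

### 3.1 Data and Fits

Fix $d$ and $m$. Constants $C$ and $O(\cdot)$ depend only on these unless stated otherwise. For a $C^m$ field $g$, let $\varphi^g_t$ be its flow and put

$$\|g\|=\max_{0\le j\le m}\sup_x\|D^jg(x)\|.$$

A *data set* consists of a step $\Delta\in(0,1]$, a noise bound $\sigma\in[0,1]$, and finitely many *records* $(y_0,\dots,y_N)$, each with $N\ge m$. All numbers are rational. A field $f$ *realizes* the data if each record has a solution of (1) with $|x(k\Delta)-y_k|\le\sigma$ for all $k$. The data are *admissible* if they lie in $[-1,1]^d$ and are realized by some $f$ with $\|f\|\le1$. Throughout,

$$\rho=\sigma+\Delta^{m+1}.$$

A *$\Lambda$-fit* is a field $g$ with $\|g\|\le\Lambda$, together with states $\xi_k$ satisfying $|\xi_k-y_k|\le\Lambda\sigma$. Its *error* is

$$\max\left\{|\varphi^g_{j\Delta}(\xi_k)-\xi_{k+j}|:\ 0\le j\Delta\le1\right\}, \tag{2}$$

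taken over all records and starting samples. This is a solver-based training objective in which the learner may also denoise the states. For clean data $\xi_k=y_k$. Every admissible data set has a $1$-fit of error zero.

*Polynomial time* means polynomial in the input length and $1/\Delta$. An algorithm may return $g$ in any representation that can be evaluated to accuracy $\delta$ in time polynomial in these quantities and $1/\delta$.

### 3.2 Spline-based Recovery of Trajectories

On each sampling interval, let $s$ be the polynomial of degree at most $m$ through $m+1$ consecutive samples that include both endpoints. For admissible data, the Lagrange remainder formula gives

$$|s(t)-x(t)|\le C\rho. \tag{3}$$

Cubic interpolation corresponds to $m=3$.

### 3.3 Integral Matching by Linear Programming

Let $q=\lceil1/\rho\rceil$, and let $\beta$ be the centered tensor-product B-spline of degree $m+1$. We search over

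$$g(x)=\sum_{\nu\in\mathbb Z^d}c_\nu\,\beta(qx-\nu),\qquad c_\nu=0\ \text{ for }|\nu|_\infty>4q.$$

For a sufficiently large constant $C_0$, impose

$$|\nabla^\alpha c_\nu|_\infty\le C_0q^{-|\alpha|}\qquad(|\alpha|\le m), \tag{4}$$

$$\Big|s(t)-y_k-\frac\Delta q\sum_{k\Delta\le t'<t}g(s(t'))\Big|_\infty\le C_0\rho. \tag{5}$$

Here $\nabla^\alpha$ is a finite difference in $\nu$. The times $t,t'$ are multiples of $\Delta/q$ within the record, with $k\Delta\le t\le k\Delta+1$.

These constraints form a rational linear program of polynomial size. It evaluates $g$ only at fixed points, and it splits over the $d$ output coordinates.

## 4 Theoretical Analysis

**Theorem 4.1 (Integration-free fitting).** *Let $d,m\ge1$. For every admissible data set, (4)–(5) is feasible. Every solution, with $\xi_k=y_k$, is a $C$-fit of error at most $C\rho$. Such a fit can therefore be found in polynomial time.*

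**Theorem 4.2 (Hardness beyond spline order).** *Let $m\ge2$, $d\ge3$ and $\eta>0$. Fix either $\sigma=0$, or $\sigma=\Delta^\alpha$ for a rational $\alpha>0$. There is $c>0$ such that it is NP-hard to distinguish*

*(i) admissible data sets, from*

*(ii) data sets in $[-1,1]^d$ that have no $\rho^{-c}$-fit of error at most $\rho^{1+\eta}$.*

*Moreover, unless P = NP, no polynomial-time algorithm finds a $\rho^{-c}$-fit of error at most $\rho^{1+\eta}$ for every admissible data set. If $d\ge4$, both statements hold for data consisting of one record.*

In the hard instances $1/\Delta$ is polynomial in the instance size and $\rho\to0$. The theorem therefore covers every constant factor in the norm or in the error.

Theorem 4.2 concerns methods that return a vector field. Other methods, such as neural flows (Biloš et al., 2021), only make predictions. A *query* specifies a point $x$, a coordinate, and a time $t$ no longer than the longest record. It asks for that coordinate of $\varphi^f_t(x)$. Its *spread* is the diameter of the set of answers over all fields of norm at most $2$ that realize the data. On clean data, an exact $1$-fit answers every query to within its spread.

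**Theorem 4.3 (Hardness of forecasting).** *Let $m\ge2$, $d\ge3$ and $\eta>0$, and assume NP ≠ RP. There is $c>0$ such that no randomized polynomial-time algorithm answers every query on every noiseless admissible data set, with probability at least $2/3$, to within*

$$\Delta^{-c}\cdot\mathrm{spread}+\Delta^\eta .$$

The last result identifies what local information provides. A field *realizes a step* $(y_k,y_{k+1})$ if its time-$\Delta$ flow sends $y_k$ to $y_{k+1}$.

**Proposition 4.4 (Finiteness principle).** *Let $\sigma=0$ and $m\ge1$.*

*(a) There is $k^\#=k^\#(d,m)$ with the following property. If every set of at most $k^\#$ steps is realized by a field of norm at most $1$, then the data have a $C$-fit of error at most $C\Delta^m$.*

*(b) Let $d\ge2$. For every $k$ and $\Lambda$ there are $c>0$ and data sets with arbitrarily small $\Delta$ in which any $k$ steps are realized by a field of norm at most $C$, but every $\Lambda$-fit has error at least $c\Delta^m$.*

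The proof of (a) matches spline derivatives at the samples, as NADE does. Such matching alone guarantees no better order. On the samples $(k\Delta,0)$, the field $(1,\Delta^m\sin^2(\pi x_1/\Delta))$ has bounded norm and matches every target, yet drifts by order $\Delta^m$ in unit time. On clean data, integral matching thus gains one power of $\Delta$, and Theorem 4.2 excludes a further efficient gain.

## 5 The Hard Instances

We reduce from positive one-in-three satisfiability, which is NP-complete (Schaefer, 1978). The input is a list of triples of distinct Boolean variables, and each triple must contain exactly one true variable. Let $n$ be the number of variables plus the number of triples.

We first work at a convenient scale and rescale in Appendix A.5. Let $B\ge n$ be a sufficiently large power of two, and set

$$h=B^{-1},\quad \ell=B^{-2},\quad \kappa=\ell^m,\quad P=B^{5m+2},\quad L=\log_2P,\quad r=P^{-4}.$$

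Assume that $1/\Delta$ is a power of two and that

$$\rho\le P^{-5(m+1)}. \tag{6}$$

Then $\rho\le P^{-15}$, $\Delta\le P^{-5}$, and both $h$ and $r$ are multiples of $\Delta$.

### 5.1 Matrix Tests

Give the $k$th variable two *gates*, numbered $2k-1$ and $2k$. In a plane with coordinates $(z,w)$ and basis $e_z,e_w$, let

$$M_i=\begin{pmatrix}1&p_i\\0&u_i\end{pmatrix},\qquad R=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$

Impose the tests

$$\begin{aligned}
\langle e_w,M_ie_w\rangle&=1&&\text{for every gate }i,\\
\langle e_z,M_{i+1}M_ie_w\rangle&=\kappa&&\text{for odd }i,\\
\langle e_z,M_{i+1}RM_ie_w\rangle&=-1&&\text{for odd }i,\\
\langle e_z,M_{i_3}M_{i_2}M_{i_1}e_w\rangle&=\kappa&&\text{for every triple},
\end{aligned} \tag{7}$$

where $i_1<i_2<i_3$ are the odd gates of the triple's variables. Write test $j$ as $\langle e_j,W_je_w\rangle=\tau_j$, for $1\le j\le J\le4n$.

When all $u_i=1$, the last three lines read

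$$p_i+p_{i+1}=\kappa,\qquad p_ip_{i+1}=0,\qquad p_{i_1}+p_{i_2}+p_{i_3}=\kappa. \tag{8}$$

Their solutions correspond exactly to the satisfying assignments, with $p_{2k-1}=\kappa$ meaning that variable $k$ is true.

### 5.2 Wires and Gates

Write $x=(\theta,v,\zeta)$, with $v=(z,w)$ and $\zeta\in\mathbb R^{d-3}$. We define a field $f_0=(1,V(\theta,v),0)$. Each test has a *wire*, a solution $\gamma_j(\theta)=(\theta,c_j(\theta),0)$ that starts at $c_j(0)=(j/J,4)$. The wire *visits* gate $i$ if $M_i$ occurs in $W_j$.

Divide the $\theta$-axis into unit slots and perform the following moves in the $v$-plane.

1. **Input.** For $L$ slots, halve a neighborhood of each wire about that wire.
2. **Gates.** For each gate $i$ in increasing order:
   - In one slot, translate each visiting wire from $(j/J,4)$ to $(j/J,0)$.
   - For $L$ slots, halve a disc containing these wires about the origin.
   - Do nothing for $8L+1$ slots. This is *zone $i$*. Its middle slot is denoted $[\theta_i,\theta_i+1]$.
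   - Undo the halvings and the translations.
   - In one slot, rotate by $R$ about each wire whose word contains $RM_i$.
3. **Output.** For $L$ slots, double the $e_j$-coordinate about wire $j$.

The schedule ends at $\theta=T\le Cn\log B$. Outside $[0,T]$ set $V=0$.

To implement a move, fix a nondecreasing $C^{m+1}$ piecewise polynomial $b$ with rational coefficients, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Interpolate between the identity and the required affine map with weights $1-b$ and $b$. All the interpolating maps have uniformly invertible linear parts.

Let $V$ be the velocity field of this motion times a smooth cutoff. For a move about one wire, the cutoff is $1$ within $1/(4J)$ of the wire and $0$ beyond $1/(2J)$. For a disc move, it is $1$ on $|v|\le2$ and $0$ on $|v|\ge3$. Simultaneous moves do not overlap.

It follows that $\|f_0\|\le Cn^m$, and that the derivatives of $\gamma_j$ of orders $1,\dots,m+1$ are $O(1)$. Solutions near wire $j$ have the form

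$$v=c_j(\theta)+\Phi_j(\theta)v_0,\qquad \Phi_j(0)=I.$$

The columns of $\Phi_j$ are orthogonal, with lengths between $C^{-1}P^{-2}$ and $C$.

Let $\chi$ denote a smooth cutoff equal to $1$ on the ball of radius $1/2$ and to $0$ outside the open unit ball. Given a solution $p$ of (8), obtain $f_p$ from $f_0$ by adding

$$\sum_i p_i\,b'(\theta-\theta_i)\,\chi\big((v,\zeta)/\ell\big)\,w \tag{9}$$

to $\dot z$. This term has norm $O(\kappa\ell^{1-m})=O(1)$. It leaves the wires unchanged and applies $M_i$, with $u_i=1$, to small offsets from each visiting wire.

### 5.3 The Records

Let $X_j(\theta)$ solve the linearization of $f_p$ along wire $j$, with $X_j(0)=Pe_w$. It is $O(1)$ between the input and output stages, and $X_j(T-L)=W_je_w$.

Let $\lambda(\theta)\in[1,P]$ be the dilation accumulated during the output stage, and define

$$X_j^*(\theta)=\begin{cases}P\Phi_j(\theta)e_w,&\theta\le L,\\0,&L<\theta<T-L,\\ \lambda(\theta)\tau_je_j,&\theta\ge T-L.\end{cases}$$

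This function does not depend on $p$. For every solution of (8) we have $|X_j-X_j^*|\le C_1$, for a fixed integer $C_1$. Put $a=\rho/(2C_1)$.

Call the intervals $[kh,(k+1)h]\subset[0,T]$ *blocks*. Each wire contributes three kinds of record.

- **Reference:** $\gamma_j(\theta)$ for $\theta\in\Delta\mathbb Z\cap[-1,T+1]$.
- **Probe:** $\gamma_j(\theta)+aX_j^*(\theta)$ for $\theta\in(\Delta/2+\Delta\mathbb Z)\cap[-1,T+1]$.
- **Companions:** for each block and each coordinate vector $e\perp e_\theta$, the $f_0$-solution from $\gamma_j(kh)+re$, sampled over that block. In zones that the wire visits, replace $r$ by $\ell$ when $e\in\{e_z,e_w\}$.

These data are rational and can be computed in polynomial time without knowing an assignment.

**Proposition 5.1.** *There is a constant $C_2$ such that the data lie in a ball of radius $(n\log(1/\Delta))^{C_2}$ about the origin and have the following properties.*

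*(a) If the formula is satisfiable, a field of norm at most $(n\log(1/\Delta))^{C_2}$ realizes the data.*

*(b) Suppose that $\|g\|\le B$, that $|\xi_k-y_k|\le B\rho$ for all samples, and that*

$$|\varphi^g_{j\Delta}(\xi_k)-\xi_{k+j}|\le P^{-3}\rho\qquad\text{whenever }0\le j\Delta\le h.$$

*Then the formula is satisfiable, and a satisfying assignment can be computed from $g$ in polynomial time.*

*If $d\ge4$, one can also construct a single record with these properties in polynomial time.*

## 6 Discussion and Limitations

For $m\ge2$ and $d\ge3$, integration-free fitting attains the best worst-case order available in polynomial time, unless P = NP. An exact solver-based fit can contain information that the convex problem discards, and that information can matter for forecasts. Extracting it is intractable in general. For practice, the results suggest matching the integrated equation on the spline in place of its derivatives at the samples.

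**Limitations.** The lower bounds are worst-case statements and do not show that common benchmarks are hard. Theorem 4.1 controls rollouts from observed states, not generalization far from the data, and its linear program grows exponentially with $d$. We treat bounded noise and equal sampling steps. The computational threshold remains open for $m=1$, for $d\le2$, and for a single trajectory in $d=3$. We determine its exponent but do not exclude subpolynomial improvements.

## A Mathematical Proofs

We repeatedly use a consequence of Lagrange interpolation. If $|F|\le\delta$ at $m+1$ consecutive points of spacing $\Delta$, then on the interval they span,

$$|F|\le C\big(\delta+\Delta^j\sup|F^{(j)}|\big),\qquad j\in\{m,m+1\}. \tag{10}$$

### A.1 Proof of Theorem 4.1

For $|\alpha|\le m$, the derivative $\partial^\alpha g$ is $q^{|\alpha|}$ times a convex combination of the differences $\nabla^\alpha c_\nu$. Hence (4) implies $\|g\|\le C$.

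For any $g$ with bounded Lipschitz constant, (3) and $|\dot x|\le1$ give

$$\frac\Delta q\sum_{k\Delta\le t'<t}g(s(t'))=\int_{k\Delta}^tg(x(t'))\,dt'+O(\rho). \tag{11}$$

The true trajectories stay in $[-3,3]^d$. Let $\tilde f$ be $f$ times a fixed cutoff that equals $1$ there and is supported in $[-4,4]^d$. The coefficients $c_\nu=\tilde f(\nu/q)$ satisfy (4) and give $|g-\tilde f|\le C/q$. By (11) they also satisfy (5) once $C_0$ is large. The program is therefore feasible.

For any feasible $g$, equations (3), (5) and (11) give

$$x(t)=y_k+\int_{k\Delta}^tg(x(t'))\,dt'+O(\rho)$$

throughout the window. Grönwall's inequality yields $|\varphi^g_{t-k\Delta}(y_k)-x(t)|\le C\rho$. Since $\sigma\le\rho$, this bounds (2). Finally, linear programs can be solved in polynomial time. □

### A.2 Proof of Proposition 5.1(a)

**Lemma A.1 (Moving samples).** *Let $\Delta$ be sufficiently small. Let the points $x_i$ have mutual distances at least $\Delta/2$, and let $|d_i|\le\Delta^{m+1}$. There is a diffeomorphism $H$, equal to the identity outside the balls of radius $\Delta/4$ about these points, with $H(x_i)=x_i+d_i$. It maps the solutions of any field $f$ to solutions of a field of norm at most $C\|f\|$.*

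*Proof.* Take $H(x)=x+\sum_id_i\,\chi(4(x-x_i)/\Delta)$. Then $\|DH-I\|\le C\Delta^m<1/2$, and the derivatives of $H$ of orders $1,\dots,m+1$ are $O(1)$. The required field is $(DH\,f)\circ H^{-1}$, and the chain rule bounds its norm. □

Let $p$ solve (8). All references and companions are solutions of $f_p$, because in each gate slot they satisfy either $w=0$ or $|(v,\zeta)|\ge\ell$.

The curve $\gamma_j+aX_j$ is also an exact solution, because it stays in the region where the field is affine in $v$. It differs from the recorded probe by at most $C_1a=\rho/2$.

If $\sigma\ge\Delta^{m+1}$, this difference is within the noise bound, and $f_p$ realizes the data.

Otherwise the difference is at most $\Delta^{m+1}$, and we apply Lemma A.1 to move the true probe samples onto the recorded ones. These points are sufficiently separated: either their $\theta$-coordinates differ by at least $\Delta$, or they belong to different wires, which are at least $1/(JP)$ apart. Every other sample has $\theta\in\Delta\mathbb Z$ and is fixed by $H$. The resulting field realizes the data and has norm at most $Cn^m$. □

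### A.3 Proof of Proposition 5.1(b)

Let $G=\varphi^g_h$. Since $Bh=1$, both $DG$ and $D^2G$ are $O(1)$. Any two samples $y,y'$ taken a time $h$ apart in one record satisfy

$$G(y)=y'+O(B\rho). \tag{12}$$

Fix wire $j$ and omit its index from $\gamma,c,\Phi,X^*$. Put

$$\Gamma_k=\gamma(kh),\qquad E_k=DG(\Gamma_k),\qquad A_k=\Phi((k+1)h)\Phi(kh)^{-1}.$$

*Step 1: the data determine most of the Jacobian.* Subtract (12) for the reference from (12) for a companion, and expand $G$ at $\Gamma_k$. Since $B\rho\le r^2$,

$$E_ke=A_ke+O(r),\qquad e\in\{e_z,e_w\}. \tag{13}$$

In visited zones the error in (13) is $O(\ell)$ instead.

In the same way, $E_k$ maps each $\zeta$-direction into the $\zeta$-space up to $O(r)$. Using the reference sample at $kh+r$ as a companion gives $E_k\gamma'(kh)=\gamma'((k+1)h)+O(r)$.

Define the linear projection $\pi_k(\theta,v,\zeta)=v-c'(kh)\theta$. It is bounded, and it annihilates $\gamma'(kh)$ and the $\zeta$-directions. Let $\hat A_k$ be the $(z,w)$-block of $E_k$ in visited zones, where $c'=0$, and let $\hat A_k=A_k$ elsewhere. Checking on $\gamma'(kh)$, $e_z$, $e_w$ and the $\zeta$-directions gives

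$$\pi_{k+1}E_k=\hat A_k\pi_k+O(r). \tag{14}$$

*Step 2: all wires see the same gate.* For a block in zone $i$, let $K_k$ be the $(z,w)$-block of $DG(kh,0,0)$. Each visiting wire is within $1/P$ of this point, so

$$\hat A_k=K_k+O(1/P),\qquad K_k=I+O(\ell).$$

At least two wires visit the gate. They differ only in $z$, by an amount between $1/(JP)$ and $1/P$. Applying (12) to their references gives $K_ke_z=e_z+O(1/P)$.

A zone has at most $B^2=1/\ell$ blocks, so all partial products within it are $O(1)$. Define $(p_i,u_i)$ to be the second column of the time-ordered product of the $K_k$ over zone $i$. These numbers are $O(1)$ and do not depend on the wire. Telescoping shows that, for each visiting wire,

$$\prod_{\text{zone }i}\hat A_k=M_i+O(B^2/P). \tag{15}$$

*Step 3: the probe follows the same map.* Let $\xi$ be the fitted probe state at $\theta=kh-\Delta/2$, and put $Q_k=\varphi^g_{\Delta/2}(\xi)$. Because $g$ is autonomous, $\varphi^g_{\Delta/2}$ commutes with $G$. Hence

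$$Q_{k+1}=G(Q_k)+O(P^{-3}\rho). \tag{16}$$

Apart from two jumps of size $O(1)$, the function $X^*$ is $CP$-Lipschitz. It therefore changes by $O(1)$ over $m$ sampling steps. Consequently

$$F(t)=\varphi^g_t(\xi)-\gamma(kh-\Delta/2+t)-aX^*(kh)$$

is $O(B\rho)$ at $t=0,\Delta,\dots,m\Delta$. Its derivative of order $m+1$ is $O(B^{m+1})$. By (10), $F(\Delta/2)=O(B^{m+1}\rho)$.

Let $\xi_k^{\rm ref}$ be the fitted reference state at $kh$, and put $D_k=(Q_k-\xi_k^{\rm ref})/a$. We have shown that

$$D_k=X^*(kh)+O(B^{m+1}),\qquad |D_k|\le CP. \tag{17}$$

The reference states also satisfy the recursion (16). Subtracting and expanding $G$,

$$D_{k+1}=E_kD_k+O(P^{-3}+\rho P^2+B\rho P).$$

With $Z_k=\pi_kD_k$, equations (6) and (14) now give

$$Z_{k+1}=\hat A_kZ_k+O(P^{-3}). \tag{18}$$

*Step 4: the tests hold.* The contraction before a zone and the expansion after it are scalars, so they cancel. A wire visits at most three gates. By (15), the product of all its matrices $\hat A_k$ is

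$$S_j\big(W_j+O(B^2/P)\big)P^{-1},$$

where $S_j$ multiplies the $e_j$-coordinate by $P$.

The product from any block to the end has norm $O(P^2)$, and there are $TB\le P$ blocks. The errors in (18) therefore contribute $O(1)$ in total.

By (17), $Z_0=Pe_w+O(B^{m+1})$, and the final $Z_k$ has $e_j$-coordinate $P\tau_j+O(B^{m+1})$. Dividing by $P$,

$$\langle e_j,W_je_w\rangle=\tau_j+O(B^{m+1}/P)=\tau_j+O(\kappa^2/B).$$

*Step 5: rounding.* The first line of (7) gives $u_i=1+O(\kappa^2/B)$, so (8) holds up to $O(\kappa^2/B)$. For odd $i$, one of $p_i,p_{i+1}$ is then at least $\kappa/3$, which forces the other to be $O(\kappa/B)$. Thus

$$\operatorname{dist}(p_i,\{0,\kappa\})=O(\kappa/B)\qquad\text{for every }i. \tag{19}$$

For large $B$, rounding gives an exact solution of (8).

Since $Bh=1$, Euler's method computes $G$ to any inverse-polynomial accuracy in polynomial time. Finite differences then give the $K_k$, and hence the $p_i$ to within $\kappa/10$. □

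### A.4 A Single Record in Dimension at Least Four

We first replace the short companions by boundedly many long ones per wire, and then join all the records.

*Long companions.* Let $e_4$ be the direction of $\zeta_1$. Let $Y(\theta)$ equal $r$ outside the zones. Using the profile $b$, let it double in each of the first $4L$ slots of a zone, equal $1$ in the middle slot, and halve in each of the last $4L$.

Add to $f_0$ and $f_p$ the equation $\dot\zeta_1=(Y'/Y)\zeta_1$, multiplied by $\chi(\zeta_1)$ and by the disc cutoff in $v$. Offsets from wire $j$ in direction $e_4$ are then proportional to a function $Y_j$, which equals $Y$ in visited zones and $r$ elsewhere.

Use companions on all of $[-1,T+1]$, with the following offsets from $\gamma_j$:

$$rY_je_4,\qquad \ell Y_je_4,\qquad \ell Y_je_4+r\Phi_je_z,\qquad \ell Y_je_4+r\Phi_je_w,$$

together with $re$ for each further coordinate vector $e$. All of them solve every $f_p$. Indeed, in a visited gate slot, the three offsets containing $\ell$ lie where the cutoff in (9) vanishes, and the others have $w=0$.

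These companions supply everything used in Step 1. The first offset has length between $r^2$ and $r$, and $B\rho/r^2\le r$. So $E_ke_4$ is a multiple of $e_4$ up to $O(r)$.

The third and fourth offsets differ from the second by orthogonal vectors of lengths between $C^{-1}rP^{-2}$ and $Cr$. They give (13) for the Jacobian at $\Gamma_k+\ell Y_je_4$. Moving the base point to $\Gamma_k$ costs $O(\ell Y_j)$, which is $O(\ell)$ in visited zones and $O(r)$ elsewhere. The rest of Appendix A.3 is unchanged.

*Separating the ends.* Each wire now has $d+2$ curves, which we call strands. At $\theta=-1$ they are independent of $p$ and at least $a$ apart. Extend the schedule toward decreasing $\theta$ as follows.

Double a neighborhood of each reference until its group of strands has diameter a small constant times $1/J$. A group has boundedly many pairwise distances. Hence there is a scale $s$, comparable to $1/J$ and smaller than the diameter, such that no distance lies in $(s/1000,s]$. The group splits into at least two subgroups of diameter at most $s/1000$, more than $s$ apart. Repeat the procedure within disjoint balls around the subgroups.

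After $O(\log(1/\Delta))$ slots, all strands are at least $1/(Cn)$ apart. One further slot of small translations makes their $z$-coordinates at least $1/(Cn^2)$ apart. All these moves are implemented as in Section 5.2.

For $\theta>T+1$, reflect the whole field: its transverse velocity at $\theta$ is minus that at $2(T+1)-\theta$. Reflect the recorded curves too. Every strand then leaves at the transverse position where it entered, independently of $p$.

*Joining the strands.* Number the $O(n)$ strands and join the exit of strand $\nu$ to the entrance of strand $\nu+1$. The connecting arc leaves in direction $e_\theta$ and rises in $w$ to height $10+\nu$. It travels back over the construction, changes its other transverse coordinates halfway, descends, and enters in direction $e_\theta$. The distinct heights and $z$-coordinates keep the arcs at least $1/(Cn^2)$ apart.

Round the corners with rational piecewise polynomials of class $C^{m+1}$, keeping the speed bounded below. Extend the velocities to disjoint tubes around the arcs, and blend them with the ambient field $e_\theta$ by cutoffs. The resulting norm and extent are polynomial in $n\log(1/\Delta)$.

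Finally, adjust each travel time by less than $\Delta$, so that probes are sampled at $\theta\in\Delta/2+\Delta\mathbb Z$ and all other strands at $\theta\in\Delta\mathbb Z$.

This gives one rational record that is independent of $p$. Appendix A.2 applies to the probes in both halves and proves (a). The record contains every strand as a consecutive piece, so Appendix A.3 proves (b). □

### A.5 Proof of Theorem 4.2

We may assume that $n$ is large. Let $S$ be the least power of two with $S\ge n^{C_2+1}$, and put $B=S^{m^2+m+2}$.

The final data will have step $\Delta'=S^{-K}$ and noise bound $\sigma'=0$ or $\sigma'=(\Delta')^\alpha$. Here $K$ is a large fixed integer, with $K\alpha$ an integer in the second case. Write $\rho'=\sigma'+(\Delta')^{m+1}$.

Apply Section 5 with $\Delta=S^{-m}\Delta'$ and $\sigma=S\sigma'$. Then

$$\rho/S\le\rho'\le S^{m(m+1)}\rho.$$

Choose $K$ so that (6) holds and $(\rho')^\eta\le P^{-4}$. Since $1/\Delta$ is polynomial in $n$, the construction takes polynomial time, and $(n\log(1/\Delta))^{C_2}\le S$ for large $n$.

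Rescale by $x'=x/S$ and $t'=S^mt$. The data now lie in $[-1,1]^d$ and have parameters $\Delta',\sigma'$. A field $f$ becomes $S^{-m-1}f(S\,\cdot)$. By Proposition 5.1(a), a satisfiable formula gives admissible data.

Put $c=1/(K(m+1))$, so that $(\rho')^{-c}\le S$. Suppose the rescaled data have a $(\rho')^{-c}$-fit of error at most $(\rho')^{1+\eta}$. In the original scale, its field has norm at most $S^{m+2}\le B$, and its states are within $S\sigma\le B\rho$ of the data. Its rollouts of duration at most $S^{-m}$, which exceeds $h$, have error at most

$$S(\rho')^{1+\eta}\le B\rho P^{-4}\le P^{-3}\rho.$$

By Proposition 5.1(b), the formula is satisfiable. This proves the first assertion.

Given a polynomial-time fitting algorithm, run it with its time bound on the rescaled data, decode an assignment by Proposition 5.1(b), and check that assignment. This decides satisfiability. For $d\ge4$, use the single record of Appendix A.4. □

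### A.6 Proof of Theorem 4.3

Valiant & Vazirani (1986) show that NP = RP if a randomized polynomial-time algorithm finds the solution of every uniquely satisfiable formula. Such a formula can be expressed by one-in-three constraints on its own variables and auxiliary ones (Schaefer, 1978). Repetitions within a triple can be removed, since the triples $\{x,s,t\}$ and $\{x',s,t\}$ enforce $x=x'$. The original variables then take the same values in every solution.

Use the many-record construction with $\sigma=0$, scaled as in Appendix A.5. Every field of norm at most $2$ that realizes the rescaled data corresponds to a field $g$ satisfying the hypotheses of Proposition 5.1(b).

Let $i$ be the odd gate of an original variable, and let wire $j$ visit it. In the original scale, start at offset $re_w$ from that wire at the beginning of zone $i$. Ask for the $z$-coordinate after a time equal to the length of the zone.

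In this zone $E_k=I+O(\ell)$, and the offsets $d_k$ from the wire satisfy

$$d_{k+1}=E_kd_k+O(|d_k|^2+B\rho).$$

They therefore remain $O(r)$ over the at most $B^2$ blocks. By (14) and (15), the answer is

$$\frac{j}{JP}+rp_i+O(rB^2/P).$$

By (19), this is within $O(r\kappa/B)$ of $j/(JP)$ if the variable is false, and of $j/(JP)+r\kappa$ if it is true.

After rescaling, the two candidate answers are $r\kappa/S$ apart, and the spread is $O(r\kappa/(BS))$. Enlarge $K$ so that $(\Delta')^\eta\le r\kappa/(10S)$, and take $c=1/(K(m+1))$. Then $(\Delta')^{-c}\le S$, so for large $n$ the permitted error is less than one third of the gap.

A forecaster as in the theorem therefore reveals the variable. Repeating it and taking majorities recovers all the original variables with high probability, which gives NP = RP. □

### A.7 Proof of Proposition 4.4

*(a)* We use the following theorem of Fefferman (2005). There are constants $k_0$ and $C$, depending only on $d$ and $m$, with this property. Let $E\subset\mathbb R^d$ be finite, let $v:E\to\mathbb R$, and let $\delta\ge0$. Suppose that on each subset of at most $k_0$ points, $v$ is within $\delta$ of a function of $C^m$ norm at most $1$. Then on all of $E$ it is within $C\delta$ of a function of norm at most $C$.

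For each sampled point $y$, choose a window of $m+1$ consecutive samples containing it. Let $v(y)$ be the derivative of their interpolating polynomial at that sample. Every field $f$ of norm at most $1$ that realizes the window satisfies $f(y)=v(y)+O(\Delta^m)$.

If $k^\#\ge mk_0$, Fefferman's theorem applies to each coordinate. It gives $g$ with $\|g\|\le C$ and $g(y)=v(y)+O(\Delta^m)$ at every sample.

Now fix any window. If $k^\#\ge m(m+2)$, one field $f$ realizes it together with the windows chosen for its samples. Along the corresponding solution, $(g-f)(x(t))$ is $O(\Delta^m)$ at the sampling times and has a bounded $m$th derivative. By (10) it is $O(\Delta^m)$ throughout the window.

Each step of $g$ therefore has error $O(\Delta^{m+1})$. Accumulating at most $1/\Delta$ steps proves (a).

*(b)* Let $1/\Delta$ be a large even integer. In the first two coordinates, take the records

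$$(t,0),\quad t\in\Delta\mathbb Z\cap[0,1],\qquad\text{and}\qquad(t,\ t\Delta^m/k),\quad t\in(\Delta/2+\Delta\mathbb Z)\cap[0,1].$$

Any selection of at most $k$ steps from the second record splits into maximal consecutive runs. The height changes by at most $\Delta^{m+1}$ along each run. Start from the constant field $(1,0,\dots,0)$, and use Lemma A.1 to move the samples of a horizontal solution onto each run. The first record is unaffected, so the resulting field realizes all the selected steps and has norm at most $C$.

Conversely, let a $\Lambda$-fit have error $\varepsilon$. By (10), its solution from the origin stays within $C_\Lambda(\varepsilon+\Delta^{m+1})$ of $(t,0)$ for $t\in[0,1]$. At time $\Delta/2$, this solution is within a bound of the same form of the first sample of the second record.

By Grönwall's inequality, the rollout from that sample has height at most $C_\Lambda(\varepsilon+\Delta^{m+1})$ after time $1/2$. The corresponding recorded height is at least $\Delta^m/(2k)$. Hence $\varepsilon\ge c\Delta^m$ for small $\Delta$, with $c>0$ depending on $k$ and $\Lambda$. □
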